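# Battery Feedback on a Single Processor: Hardness and Undecidability of Predicting Periodic Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic models of a single processor powered by a single battery (SPSB) aim to give the state of both at any future time without simulation. We show that the prospects depend on whether the battery can hold up the processor. If it cannot, then for any fixed number of periodic tasks under a tick-driven preemptive fixed-priority scheduler, the processor waveform has a closed form of polynomial size. The state of a Rakhmatov-Vrudhula-Wallach (RVW) battery is then computable in polynomial time.

Now let the processor wait whenever the battery cannot supply the selected job, and allow release offsets and task-dependent currents, zero included. Consider a constant number of tasks with binary parameters under tick-driven preemptive rate monotonic scheduling, with ties broken by index. For an ideal battery with constant recharging, predicting the processor and deciding schedulability are PSPACE-complete. Over a finite window, both are PSPACE-hard for every RVW battery with rational parameters and at least one recovery mode, if the tick length is part of the input. In continuous time with the ideal battery, schedulability under earliest deadline first is undecidable, even for one fixed task set with only the initial charge as input.

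## I. Introduction

A battery-powered controller is useful only while it meets its deadlines. Its designer would therefore like to know what the processor will be doing at a given moment, and how much charge will be left. Simulation answers both questions, but its cost grows with the length of the mission, and a finite simulation may say nothing about an unbounded one.

Analytical battery models offer another route. The RVW model [1] describes how a battery regains capacity during rest, and it can be written as a small linear system. Shi [2] couples this system to difference equations for a scheduler resembling rate monotonic scheduling (RMS). That paper proposes the SPSB system as a generic case for cyber-physical modeling, and it points to the difficulty of writing an explicit formula for the processor waveform. Zhang, Shi and Mukhopadhyay [3] develop a related timing model into a schedulability test over finite windows. In these timing models the schedule drives the battery, but the battery does not act on the schedule.

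Action in that second direction is standard in work on energy harvesting [4]. The PFP-ASAP scheduler of Abdeddaïm, Chandarli and Masson [5] runs the highest-priority job when there is enough charge and waits otherwise. They obtain an exact test for tasks with unspecified offsets that all drain the battery. When some tasks draw less than the charging current, the synchronous release need not be the worst case, and the tests of [6] are only sufficient.

Without a battery, the complexity of the basic questions is well understood. Schedulability of periodic tasks under earliest deadline first (EDF) can be decided from a bounded simulation [7]. It is coNP-complete, and polynomial for a fixed number of tasks [8]. With recharging or thermal constraints, choosing a good schedule for a finite list of jobs is NP-hard [9], [10]. Undecidability is known for richer models, in which timed automata release the jobs [11] or jobs travel through a queueing network [12]. Thiele and Kumar [13] found chaotic response times under several standard schedulers. We know of no earlier PSPACE-hardness or undecidability result for a fixed number of independent periodic tasks on one processor with one battery.

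This paper asks how far the goal of prediction without simulation can be carried. We prove three results.

1. **Without feedback, prediction is efficient.** For a fixed number of periodic tasks under tick-driven preemptive fixed priorities, the waveform has a short closed form. The processor and the RVW battery can be predicted in time polynomial in the number of digits of the input (Theorem IV.1).
2. **With feedback, prediction is PSPACE-hard for a constant number of tasks.** This holds under tick-driven preemptive RMS. It holds for an ideal rechargeable battery, where the problem is PSPACE-complete (Theorem VII.2). It also holds for the RVW battery, when the tick length is part of the input (Theorem VII.3).
3. **With feedback in continuous time, schedulability is undecidable.** For one fixed periodic task set and the ideal rechargeable battery, no algorithm determines which initial charges lead to a missed deadline. This holds under preemptive EDF, and under RMS with one non-preemptive task (Theorem VIII.1).

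The hardness results use three features that [2] leaves out. The processor waits for the battery, the tasks draw different currents (some of them zero), and several tasks share a period. The results concern exact answers for tasks with given offsets.

Our main tool is a composition rule that lets periodic tasks apply any continuous piecewise linear function with rational data to the battery level. Encoding machines by piecewise linear maps is an established idea [14], [15], [16]. What is new is that the SPSB system can realize these maps. The first result applies a theorem of Barvinok and Woods [17].

Sections II and III define the batteries and the scheduler. Section IV treats the system without feedback. Section V analyzes two jobs under feedback, and Section VI extends the analysis to many jobs. Sections VII and VIII prove the hardness results. Section IX gives two examples, and Section X concludes.

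## II. Two Dynamic Battery Models

Let $i(t)\ge0$ be the discharge current. We use the **RVW battery** in the form given in [2]:

$$
\dot x_0=\frac{i}{\alpha},\qquad \dot x_j=-\lambda_jx_j+\frac{2i}{\alpha}\quad(1\le j\le m),\qquad y=\sum_{j=0}^m x_j. \tag{1}
$$

Here $\lambda_j=\beta j^2$, the parameters $\alpha,\beta>0$ are rational, and $m\ge1$. The output $y$ is the capacity loss. A full battery has all $x_j=0$, and the battery fails if $y$ reaches $1$. It is never recharged. Adding the equations gives

$$
\dot y=g\,i-r,\qquad g=\frac{2m+1}{\alpha},\qquad r=\sum_{j=1}^m\lambda_jx_j, \tag{2}
$$

so $r$ is the rate of recovery.

The **ideal battery** is the storage model of [5], [6]. It has a level $E\in[0,E_{\max}]$ and receives a constant charging current, which we take as the unit of current. Thus

$$
\dot E=1-i, \tag{3}
$$

except that charge which would raise $E$ above $E_{\max}$ is lost. The initial level is part of the input.

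## III. Scheduled Behaviors of Periodic Tasks

There are $N$ independent tasks. Task $\tau_k$ releases a job at each time $O_k+nT_k$, for $n=0,1,\dots$, where $O_k\ge0$. Each job has computing time $C_k$ and relative deadline $D_k\le T_k$. It draws current $I_k\ge0$ while running at full speed. A sleeping processor draws no current, and a late job remains pending.

The scheduler selects the pending job of highest priority. Under RMS, a shorter period gives a higher priority, and ties are broken by task index. Under EDF, an earlier absolute deadline gives a higher priority. Scheduling is preemptive unless stated otherwise.

*Without feedback*, the selected job always runs. *With feedback*, it runs as far as the battery permits, and no other job runs in its place. We make this precise for two notions of time.

**Assumption III.1 (tick-driven operation).** Decisions are made at the start of ticks of length $\delta$, and all timing parameters are integer numbers of ticks. With feedback, the selected job runs for the tick if this keeps $y<1$ throughout the tick (RVW battery), or keeps $E\ge0$ (ideal battery). Otherwise the processor sleeps for the tick. For the RVW battery, $\delta$ and the currents are rational. For the ideal battery, $\delta=1$ and all data are integers.

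With fixed priorities and the ideal battery, this is the PFP-ASAP rule.

**Assumption III.2 (continuous operation).** The battery is ideal and all data are rational. The selected job runs at full speed unless $E=0$ and its current $I$ exceeds $1$. In that case it runs at speed $1/I$ and draws exactly the charging current.

All numbers are given in binary. For a window $[0,L]$, **we study the following prediction problems.**

- **Q1.** Does a job run in the last tick of the window?
- **Q2.** What is the battery state at the end of the window? For the RVW battery we ask for $p$ binary places, with $p$ given in unary.
- **Q3.** Is a deadline missed within the window?
- **Q4.** Is a deadline ever missed?

## IV. Processor Utilization Waveform Without Feedback

Number the tasks in decreasing order of priority. Let $\Phi_k(t)=1$ if one of $\tau_1,\dots,\tau_k$ runs in tick $t$, and let $\Phi_k(t)=0$ otherwise. The whole waveform over the window is recorded by the polynomial

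$$
G_k(q)=\sum_{t=0}^{L-1}\Phi_k(t)\,q^{L-1-t}.
$$

We use the following case of [17, Theorem 1.7]. For each fixed dimension there are a constant $\sigma$ and a polynomial-time algorithm with this property. Given a rational polytope, let $S$ be the set of first coordinates of its integer points. The algorithm writes $\sum_{v\in S}q^v$ in the form

$$
\sum_{l}\frac{\gamma_l\,q^{a_l}}{(1-q^{b_{l1}})\cdots(1-q^{b_{l\sigma}})}, \tag{4}
$$

where the $\gamma_l$ are rational, the $a_l$ are integers, and the $b_{lj}$ are nonzero integers.

**Theorem IV.1.** *Fix $N$, and consider tick-driven preemptive fixed-priority scheduling without feedback. Each $G_k$ can be written in the form (4) in polynomial time. Problem Q1, and problem Q2 for an initially full RVW battery, can be solved in polynomial time.*

*Proof.* We first claim that $\Phi_k(t)=1$ exactly when, for some $s\in\{0,\dots,t\}$, the tasks $\tau_1,\dots,\tau_k$ release at least $t-s+1$ units of work at the times $s,\dots,t$. If they do, some of this work is still pending in tick $t$. Conversely, take $s$ to be the start of the longest run of ticks with $\Phi_k=1$ that ends at $t$.

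Now consider integer solutions of the following system, where $j$ ranges over $1,\dots,k$:

$$
\begin{gathered}
0\le s\le t\le L-1,\qquad \textstyle\sum_j C_jn_j\ge t-s+1,\\
0\le e_j\le1,\qquad 0\le a_j\le L,\qquad 0\le n_j\le Le_j,\\
s\le O_j+a_jT_j,\qquad O_je_j+(a_j+n_j-1)T_j\le t.
\end{gathered}
$$

If $n_j\ge1$, then $e_j=1$, and the last line says that $n_j$ consecutive jobs of $\tau_j$ are released in $[s,t]$. The choice $n_j=e_j=0$ is always possible, by taking the least $a_j\ge0$ with $s\le O_j+a_jT_j$. Hence a solution with a given $t$ exists exactly when $\Phi_k(t)=1$. The system has $3k+2$ variables. Substituting $v=L-1-t$ and applying [17] gives (4) for $G_k$.

Put $I_{N+1}=0$. The current in tick $t$ is $\sum_k(I_k-I_{k+1})\Phi_k(t)$. Integrating (1), with $q_j=e^{-\lambda_j\delta}$, gives

$$
\begin{aligned}
x_0(L\delta)&=\frac{\delta}{\alpha}\sum_k(I_k-I_{k+1})G_k(1),\\
x_j(L\delta)&=\frac{2(1-q_j)}{\alpha\lambda_j}\sum_k(I_k-I_{k+1})G_k(q_j).
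\end{aligned} \tag{5}
$$

It remains to evaluate these expressions. Adding the constraint $v\le R-1$ gives the form (4) for the truncation $G_k^R$ of $G_k$. Substitute $q=e^{-u}$ and expand each fraction in a Laurent series about $u=0$. This yields the exact Taylor coefficients of $G_k^R(e^{-u})$ up to order $n$, in time polynomial in $n$ and the input size. The constant coefficient gives $\Phi_k(L-1)$ when $R=1$, and $G_k(1)$ when $R=L$.

For $q=e^{-\mu}$ with rational $\mu>0$, take $R=\lceil(p+2)/\mu\rceil$. Truncation changes $(1-q)G_k(q)$ by at most $q^R\le2^{-p-2}$. Every remaining exponent satisfies $\mu v\le p+2$. So the Taylor polynomial of order $n$ has error at most $R(p+2)^{n+1}/(n+1)!$ at $u=\mu$, which is below $2^{-p-2}$ for some $n=O(p+\log R)$.

Thus $(1-q)G_k(q)$ can be computed to $p$ places in polynomial time. The other factors in (5) are rationals of polynomial size. ∎

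## V. A Dynamic Scheduling Model for Two Jobs

In this section and the next, feedback is present and the battery is ideal, with $E_{\max}=2B$. We write levels as $B+z$ and put $z^+=\max\{z,0\}$. The integer $B$ is chosen last, larger than each of finitely many bounds that do not depend on it. We work under Assumption III.2 and point out where the same calculation holds for ticks.

As in the recursion of [2], we treat a scheduled group of jobs as one unit.

### A. Modules

**Definition V.1.** Let $d,h$ be bounded functions on a bounded interval $J$. A *module of type $(d,h)$ on $J$* consists, for each large $B$, of a number $\Lambda$ and finitely many jobs. The jobs have a priority order, and their release times are measured from the start of the module. Suppose that the module starts at level $B+z$, with $z\in J$, and has priority over all other pending jobs. We require that

- one of its jobs is pending at every instant until all of them have finished;
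- it finishes after $\Lambda+h(z)$ time units;
- the level is then $B+z+d(z)+h(z)$.

We call $\Lambda$ the nominal length. The function $h$ is a delay, during which the battery receives $h$ units of charge. The function $d$ is the remaining change of level.

### B. Two Basic Modules

A **probe at $\theta$** consists of two jobs released together, each with computing time $c=B+\theta$. The first has current $2$ and the higher priority. The second has current $0$.

**Case 1:** $z\ge\theta$. The first job runs at full speed and lowers the level by $c$. The second restores it. The total time is $2c$.

**Case 2:** $z<\theta$. The first job empties the battery with $\theta-z$ units of work left. These take $2(\theta-z)$ time units. The second job then raises the level from $0$ to $B+\theta$. The total time is $2c+\theta-z$.

In both cases $\Lambda=2c$, and the type is

$$
(d,h)=\bigl(0,\ (\theta-z)^+\bigr). \tag{6}
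$$

For integer $z$ and $\theta$, (6) also holds with ticks. In Case 2 the processor then alternates between a sleeping tick and a running tick.

A **spill at $\theta$** uses the same two currents in the opposite order, with $c=B-\theta$. The first job raises the level to $2B+\min\{z-\theta,0\}$. The second lowers it to $B+\min\{z,\theta\}$, which is positive. Both run at full speed, so $\Lambda=2c$ and the type is

$$
(d,h)=\bigl(-(z-\theta)^+,\ 0\bigr). \tag{7}
$$

**Claim V.2.** *Arbitrary constants can be added to both components of a type, using at most one more job.*

*Proof.* Replacing $\Lambda$ by $\Lambda-c$ changes the type to $(d-c,h+c)$, for any $c$. For $c>0$, we may also add a job of lowest priority and computing time $c$, released at the start, and increase $\Lambda$ by $c$. This changes $d$ by $c$ if the job has current $0$, and by $-c$ if it has current $2$. ∎

## VI. Model for Multiple Jobs

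### A. States and Transition Rules

We connect modules by letting them preempt a sequence of low-priority jobs, which we call *carriers*. A delay caused by one module leaves carrier work undone when the next module starts. The charge saved in this way depends on the current of the carrier, which we are free to choose.

Let $\mathcal M_1,\dots,\mathcal M_n$ be modules, where $\mathcal M_k$ has type $(d_k,h_k)$ on $J_k$ and nominal length $\Lambda_k$. Choose currents $\kappa_1,\dots,\kappa_n\in[0,2]$. The two state variables are a *reserve* $w$ and a *delay* $s$. Their transition rules are

$$
z_k=w_{k-1}+\kappa_ks_{k-1},\qquad w_k=w_{k-1}+d_k(z_k),\qquad s_k=s_{k-1}+h_k(z_k). \tag{8}
$$

Let $\Omega$ be a bounded set of initial pairs $(w_0,s_0)$, with $s_0\ge0$, for which every $z_k$ lies in $J_k$. Let $\ell$ be an integer larger than all the resulting $|w_k|$ and $|s_k|$, for $0\le k\le n$.

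The **chain** of these modules is built as follows.

1. For each $k$, create three carriers whose pairs (computing time, current) are
$$(\ell,\,2-\kappa_k),\qquad(2\ell,\,\kappa_k),\qquad(\ell,\,2-\kappa_k).$$
2. Release all carriers at time $0$. Give them decreasing priorities in the order of creation, below every job of every module.
3. Put $\omega_k=(4k-2)\ell$, and start $\mathcal M_k$ at the fixed time
$$t_k=\omega_k+\Lambda_1+\dots+\Lambda_{k-1}.$$

Set $\Lambda=4n\ell+\Lambda_1+\dots+\Lambda_n$.

**Proposition VI.1.** *Let $(w_0,s_0)\in\Omega$. Suppose that the processor becomes available to the chain at time $s_0$, with level $B+w_0+s_0$. Then the chain has a pending job at every instant until it finishes. It finishes at time $\Lambda+s_n$, with level $B+w_n+s_n$.*

*Proof.* Let $\omega$ be the amount of carrier work done so far. Let $\Psi(\omega)$ be the change of level caused by doing this work at full speed. The three carriers of group $k$ change the level at the rates $\kappa_k-1$, $1-\kappa_k$ and $\kappa_k-1$. Therefore

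$$
|\Psi|\le\ell,\qquad\Psi(4n\ell)=0,\qquad\Psi(\omega_k-s)=(\kappa_k-1)s\quad\text{for }|s|\le\ell. \tag{9}
$$

Since $|h_k(z_k)|=|s_k-s_{k-1}|<2\ell$, we have

$$
t_{k+1}-t_k=4\ell+\Lambda_k>\Lambda_k+h_k(z_k)\ge0.
$$

So the start times increase, and if $\mathcal M_k$ starts at level $B+z_k$, it finishes before the next module starts. Also $s_0<t_1$.

Define phase $k$ to run from the end of $\mathcal M_k$ to the start of $\mathcal M_{k+1}$. Phase $0$ begins at time $s_0$, and phase $n$ ends with the last carrier. We show by induction that, throughout phase $k$,

$$
t=\omega+\Lambda_1+\dots+\Lambda_k+s_k,\qquad E=B+w_k+s_k+\Psi(\omega). \tag{10}
$$

These equations hold at the beginning of phase $0$. Whenever they hold, $|E-B|<3\ell$. For $B\ge3\ell+3$ the battery is then neither empty nor full. Hence the carriers run at full speed, and (10) persists through the phase.

If $k<n$, the first equation gives $\omega=\omega_{k+1}-s_k<4n\ell$ at time $t_{k+1}$, so a carrier is still pending. By (9), the level at that time is

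$$
B+w_k+s_k+(\kappa_{k+1}-1)s_k=B+z_{k+1}.
$$

The module now adds $\Lambda_{k+1}+h_{k+1}(z_{k+1})$ to $t$, adds $d_{k+1}(z_{k+1})+h_{k+1}(z_{k+1})$ to $E$, and leaves $\omega$ unchanged. This gives (10) for $k+1$.

Setting $k=n$ and $\omega=4n\ell$ completes the proof. ∎

In particular, taking $(w_0,s_0)=(z,0)$ shows that **a chain is itself a module, of type $(w_n-z,\ s_n)$.**

### B. Realizing Piecewise Linear Functions

**Proposition VI.2.** *Let $f$ be a continuous piecewise linear function on a compact interval $J$. Suppose that the endpoints, the breakpoints and the values of $f$ at these points are rational.*

*(a) There is a module of type $(0,f)$ with rational data and currents in $[0,2]$.*

*(b) There is such a module of type $(f,0)$.*

*(c) Suppose that these points and values are integers of absolute value at most $X$, and that all slopes are integers. Then the module in (a) can be given integer data and currents in $\{0,1,2\}$. It works with ticks for integer $z$ and never fills the battery. If the number of pieces and the slopes are bounded by a constant, it has $O(1)$ jobs, and $B$ and all its parameters can be taken to be $O(X)$.*

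*Proof.* (a) Choose a positive integer $Q$ such that all slopes are multiples of $1/Q$. On $J$ we can write

$$
z+f(z)=c+\sum_\theta\frac{n_\theta}{Q}(\theta-z)^+.
$$

Here $\theta$ ranges over the breakpoints and the right endpoint of $J$, and the $n_\theta$ are integers. Split each positive coefficient as $n_\theta/Q=n_\theta-n_\theta(Q-1)/Q$. This gives

$$
z+f(z)=c+U(z)-V(z)/Q, \tag{11}
$$

where $U$ and $V$ are finite sums of terms $(\theta-z)^+$, with repetitions allowed.

We build a chain of probes, started from $(w,s)=(z,0)$. By (6), $w=z$ throughout.

1. Use one probe for each term of $V$, with $\kappa=0$. Each probe sees the value $z$, so afterwards $s=V(z)$.
2. Use one probe with $\kappa=1+1/Q$, at an integer $\theta^*\ge\max_J(z+\kappa V(z))$. By (8), the delay becomes
$$s=V+\theta^*-z-(1+1/Q)V=\theta^*-z-V/Q.$$
3. Use one probe for each term of $U$, with $\kappa=0$. This adds $U(z)$ to $s$.

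By (11), the final delay is $f(z)+\theta^*-c$. Claim V.2 removes the constant.

(b) Put $H(z)=z+f(z)$ and chain three modules.

1. Use a module of type $(0,-H)$, with $\kappa=0$. This gives $(w,s)=(z,-H(z))$.
2. Use a spill at $\theta\le\min_J(-f)$, with $\kappa=1$. It sees $w+s=-f(z)$. By (7), it changes $w$ to $H(z)+\theta$.
3. Use a probe at $\theta'\ge\max_J(\theta-H)$, with $\kappa=2$. It sees $w+2s=\theta-H(z)$ and changes $s$ to $\theta'-\theta$.

The resulting type is $(f+\theta,\ \theta'-\theta)$. Claim V.2 again removes the constants.

(c) Take $Q=1$ in (a). All data are then integers, and all currents lie in $\{0,1,2\}$. The processor waits only inside probes, where (6) holds with ticks. All modules and carriers start and stop at integer times, so the proof of Proposition VI.1 applies unchanged. No spill is used, so the battery never fills.

The number of probes is $1+\sum_\theta|n_\theta|$, which is $O(1)$ under the stated bounds. Consequently $c$, $\theta^*$ and $\ell$ are $O(X)$, and so are $B$ and all the job parameters. ∎

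## VII. Prediction Under a Tick-Driven Scheduler

### A. Encoding a Computation

Fix a deterministic one-tape machine that decides a PSPACE-complete language using only the cells occupied by its input. Such a machine exists by padding. We turn its computation into the iteration of a map with a bounded number of pieces. The map shifts digits, in the spirit of [14] and [16].

**Proposition VII.1.** *From an input word one can compute, in polynomial time, integers $K\ge2$ and $0<z_0<X$ and a continuous piecewise linear map $F:[0,X]\to[0,X]$ with the following properties.*

- *The breakpoints of $F$, its values at integers and its slopes are integers.*
- *The number of pieces and the slopes are bounded by an absolute constant.*
- *$F^K(z_0)=0$ if the machine accepts, and $F^K(z_0)=X$ if it rejects.*

*Proof.* Write the successive configurations as words $c_0,c_1,\dots$ of length $n-2\ge1$, with the state attached to the scanned symbol. A halting configuration is repeated forever. Join these words with a separator:

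$$
a_0a_1a_2\cdots=\#\,c_0\,\#\,c_1\,\#\cdots.
$$

The next content of a cell depends only on that cell and its two neighbors, and a separator stays a separator. So there is a fixed function $\phi$ on triples from a fixed alphabet $\Sigma$ such that

$$
a_{k+n}=\phi(a_k,a_{k+1},a_{k+2})\qquad(k\ge0).
$$

Let $b=2|\Sigma|+2$, and identify $\Sigma$ with the digits $2,4,\dots,b-2$. Put $X=b^n$ and $W=b^{n-3}$. Let $z_0$ be the integer with base-$b$ digits $a_0\cdots a_{n-1}$.

For each triple $(a,a',a'')\in\Sigma^3$, put $\nu=ab^2+a'b+a''$. On the interval $[\nu W,(\nu+1)W]$ define

$$
F(z)=\begin{cases}
0&\text{if $a$ carries the accepting state},\\
X&\text{if $a$ carries the rejecting state},\\
b\,(z-ab^{n-1})+\phi(a,a',a'')&\text{otherwise}.
\end{cases}
$$

These values lie in $[0,X]$. Also set $F(0)=0$ and $F(X)=X$. Every $\nu$ is even, so the intervals are at distance at least $W$ from each other and from $0$ and $X$.

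Across each gap, $F$ must change by an integer of absolute value $jW+j'$, where $0\le j\le b^3$ and $0\le j'<W$. Use slope $\pm(j+1)$ for a length $j'$, then slope $\pm j$ for a length $W-j'$, and then slope $0$. This extension has the first two properties.

Until a halting symbol becomes the leading digit, $F^k(z_0)$ has the digits $a_k\cdots a_{k+n-1}$. The next step sends the orbit to the appropriate fixed point. The machine halts within $|\Sigma|^n$ steps, so $K=nX$ suffices. ∎

### B. The Ideal Battery

**Theorem VII.2.** *There is an absolute constant $N_0$ with the following property. Consider tick-driven preemptive RMS with feedback from an ideal battery, for at most $N_0$ tasks with $D_k=T_k$ and $I_k\in\{0,1,2\}$. Then Q1, Q3 and Q4 are PSPACE-complete, and Q2 is PSPACE-hard. Problems Q1 and Q2 remain hard for systems that miss no deadline in the window.*

*Proof.* Problems Q1 and Q3 can be solved by simulating $L$ ticks in polynomial space. For Q4, note that each task has at most one pending job before the first miss. The state then consists of the level, the remaining computing times and the times to the next releases. It has polynomial size, so the first miss, if there is one, occurs within exponentially many ticks. Hence Q4 is also in PSPACE.

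For hardness, take $F$, $z_0$, $X$ and $K$ from Proposition VII.1. Proposition VI.2(c) gives a module of type $(0,\ F(z)-z)$ on $[0,X]$ with a bounded number of jobs. Put $T=\Lambda+3X$. Turn each job into a task of period $T$ whose offset is the job's release time, and index these tasks in priority order.

Add a *background task* with offset $0$, period $KT$ and current $1$. Its computing time $C\ge3XK-X$ is chosen below. RMS gives it the lowest priority, and it leaves the level unchanged while it runs. Start at $E(0)=B+z_0$.

Call $[kT,(k+1)T)$ frame $k$, and write $z_k=F^k(z_0)$. Suppose that frame $k$ starts at level $B+z_k$. The module then takes $\Lambda+z_{k+1}-z_k\le T-2X$ ticks, so its jobs meet their deadlines. It leaves the level $B+z_{k+1}$. If the background job fills the rest of the frame, the next frame starts at this level.

By induction, the time offered to the background job in the first $k$ frames is

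$$
3Xk+z_0-z_k. \tag{12}
$$

For $k\le K-1$ this is at most $3XK-2X<C$. So the background job does fill these frames, and (12) holds up to $k=K$.

**Case 1:** $C=3XK$. If the machine rejects, (12) is less than $C$ for $k=K$, and a deadline is missed at time $KT$.

If the machine accepts, the background job finishes at time $KT-z_0$, with level $B$. The processor sleeps for $z_0$ ticks, and the level returns to $B+z_0$. The state at time $KT$ equals the state at time $0$, so no deadline is ever missed. This proves that Q3 and Q4 are hard.

**Case 2:** $C=3XK+z_0-X$. The background job finishes at time $KT-X$ if the machine accepts, and at time $KT$ if it rejects. No deadline in $[0,KT]$ is missed. The last tick of this window is busy exactly when the machine rejects. Moreover, the level at time $KT-X$ is $B+z_K$. This proves that Q1 and Q2 are hard. ∎

The ties between equal periods can be avoided if deadlines may be shorter than periods. For long inputs we have $2X>N_0$. Give the jobs of the module distinct integer deadlines in $(T-2X,T)$, measured from the start of the frame and increasing down the priority order. EDF then produces the same schedule.

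### C. The RVW Battery

The RVW battery has no charger. Close to cutoff, however, its recovery acts as one for a short time.

**Theorem VII.3.** *Fix rational $\alpha,\beta>0$ and $m\ge1$. Consider tick-driven preemptive RMS with feedback from this RVW battery, initially full. Let the tick length and the currents be part of the input. Then Q1, Q2 and Q3 are PSPACE-hard for systems of at most $N_0+1$ tasks with $D_k=T_k$.*

*Proof.* Take either system from the proof of Theorem VII.2. Its battery never fills during $[0,KT]$. Put $E_0=B+z_0$ and $M=KT+E_0+1$. Constants in $O(\cdot)$ below depend only on $\alpha$, $\beta$ and $m$.

If a full RVW battery supplies a constant current $I_*$ for one unit of physical time, then $y(1)=c_1I_*$ and $r(1)=c_2I_*$, where

$$
c_1=\frac1\alpha\Bigl(1+2\sum_{j=1}^m\frac{1-e^{-\lambda_j}}{\lambda_j}\Bigr),\qquad c_2=\frac2\alpha\sum_{j=1}^m(1-e^{-\lambda_j}).
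$$

Both constants are positive and can be computed to any number of places in polynomial time.

Let $\delta=1/(AM^2)$, where $A$ is a sufficiently large integer constant. Compute positive rationals $\rho$ and $I_*$ such that, with $\varepsilon=g\rho\delta$,

$$
|g\rho-c_2/c_1|\le\delta,\qquad\bigl|1-c_1I_*-\varepsilon(E_0+\tfrac12)\bigr|\le\varepsilon/8. \tag{13}
$$

Multiply all task currents by $\rho$, and add $1/\delta$ ticks to every offset. Add a start-up task with offset $0$, current $I_*$, computing time $1/\delta$ and period $1/\delta+KT$. Its first job runs alone. During that job $y$ increases to $c_1I_*<1$, so the processor does not wait.

By (13), $I_*=1/c_1+O(\delta M)$, and hence $r(1)=g\rho+O(\delta M)$. Consider any subsequent current with values in $[0,2\rho]$. By (1), the states $x_1,\dots,x_m$ and their derivatives are $O(1)$. It follows that $r=g\rho+O(\delta M)$ throughout the next $KT$ ticks.

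Let $t\in[0,KT]$ count the ticks after start-up, and integrate (2):

$$
\frac{1-y(1+t\delta)}{\varepsilon}=E_0+\int_0^t\Bigl(1-\frac{i(1+u\delta)}{\rho}\Bigr)du+\frac12+\eta(t). \tag{14}
$$

Here $|\eta(t)|\le1/8+O(\delta M^2)$, which is at most $1/4$ for large $A$.

Suppose that the two systems have made the same decisions up to some tick. They then select the same job. Apply (14) to the current obtained by running this job for the next tick. The first two terms on the right form the level of the ideal battery.

- If the ideal battery allows the job, this level stays nonnegative during the tick. So $y<1$, and the RVW battery also allows the job.
- If the ideal battery refuses the job, this level would be at most $-1$ at the end of the tick. So $y$ would exceed $1$, and the RVW battery also refuses it.

By induction the schedules agree, which transfers the hardness of Q1 and Q3. By (14), knowing $y$ to within $\varepsilon/8$ at a tick boundary determines the integer level of the ideal battery. This requires polynomially many places, so Q2 is hard as well. ∎

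## VIII. Schedulability in Continuous Time

In Section VII only the battery level carried information from one frame to the next. We now let one job cross the frame boundary. Its remaining computing time, the *residue* in the terminology of [2], serves as a second register.

**Theorem VIII.1.** *There are an integer $B$ and a fixed finite set of periodic tasks, with a common period, rational parameters, $D_k\le T_k$ and currents in $[0,2]$, that have the following property. Run them in continuous time under preemptive EDF, with feedback from an ideal battery of capacity $2B$. Then the set of integers $a\ge0$ for which the initial level*

$$
E(0)=B+1-2^{-a}
$$

*leads to a missed deadline is complete for the recursively enumerable sets. In particular, Q4 is undecidable.*

*The same holds under RMS with $D_k=T_k$ if the task of lowest priority is non-preemptive.*

*Proof.* The level is monotone while one job runs. So a bounded time interval contains only finitely many events, and they occur at computable rational times. Simulation therefore finds a missed deadline if there is one.

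For hardness we use Minsky's theorem [18]. There is a two-counter machine for which the set of $a$ such that it halts from the counters $(a,0)$ is complete for the recursively enumerable sets.

We may assume that every step has the form

$$
(q,a,b)\mapsto(q',b,a').
$$

That is, the step increments, decrements or keeps the first counter, and then exchanges the counters. The action and the new state $q'$ depend only on $q$ and on whether $a=0$. A zero counter is never decremented. To obtain this form, record in the state which counter comes first, and insert an idle step whenever the other one is needed. Number the states $0,\dots,\bar q$, with initial state $0$.

**Encoding.** Put $\gamma(a)=1-2^{-a}$, and encode $(q,a,b)$ by

$$
(w,s)=\bigl(2q+\gamma(a),\ \gamma(b)\bigr).
$$

Then $w=2q$ if $a=0$, and $w\in[2q+\frac12,\,2q+1]$ otherwise. These points and intervals are pairwise disjoint. An increment sends $\gamma$ to $(1+\gamma)/2$, and a decrement sends it to $2\gamma-1$.

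Interpolating linearly across the gaps, we obtain continuous piecewise linear functions $F_1,F_2$ on $[0,2\bar q+1]$, with rational data, such that

$$
F_1(w)=2q',\qquad F_2(w)=\gamma(a')
$$

whenever $q$ is not the halting state. For the halting state we prescribe $F_1=0$ and $F_2=2$. One step of the machine is then the map

$$
(w,s)\mapsto(P,R),\qquad P=s+F_1(w),\qquad R=F_2(w). \tag{15}
$$

**One step as a chain.** Chain the following six modules, which exist by Proposition VI.2. The linear functions are taken on sufficiently large intervals, and $\Omega$ is the set of all codes. The last column follows from (8).

| $k$ | $\kappa_k$ | $d_k(z)$ | $h_k(z)$ | $(w_k,s_k)$ |
|---|---|---|---|---|
| 1 | 0 | $0$ | $F_1(z)$ | $(w,\ P)$ |
| 2 | 0 | $-z-F_2(z)/2$ | $0$ | $(-R/2,\ P)$ |
| 3 | 1 | $z$ | $0$ | $(P-R,\ P)$ |
| 4 | 0 | $0$ | $-z$ | $(P-R,\ R)$ |
| 5 | 0 | $-z/2$ | $0$ | $((P-R)/2,\ R)$ |
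| 6 | 1 | $z$ | $0$ | $(P,\ R)$ |

So the chain realizes (15). It finishes at time $\Lambda+R$, where $0\le R\le2$. Since it contains $24\ell$ units of carrier work, $\Lambda>1$.

**The task set.** Put $T=\Lambda+4$. Turn each job of the chain into a task of period $T$, with its release time as offset. Give these jobs distinct deadlines in $(T-2,T]$, measured from the start of the frame and increasing down the priority order.

Add a *bridge task* with offset $1$, computing time $4$, current $1$, and period and relative deadline $T$. Under EDF, the bridge of a frame ranks below the chain of that frame and above the chain of the next.

**The schedule.** We claim that the following holds at time $nT$, up to and including the frame in which the halting state is reached. If $(w,s)$ encodes the $n$th configuration, then the level is $B+w+s$, and the only work left from earlier frames is a residue $s$ of the last bridge. For $n=0$ this is true with $w=1-2^{-a}$ and $s=0$.

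Assume the claim for $n$. The old bridge finishes at time $nT+s$ without changing the level. Since $s<1$, it meets its deadline $nT+1$.

By Proposition VI.1, the chain finishes at time $nT+\Lambda+R\le(n+1)T-2$, with level $B+P+R$. So its jobs meet their deadlines. The new bridge then runs for $4-R$ time units before the frame ends, and its residue is $R$.

**Case 1:** The $n$th configuration is not halting. Then $(P,R)$ encodes the next configuration, and the claim holds for $n+1$.

**Case 2:** The $n$th configuration is halting. Then $R=2$, and the bridge misses its deadline $(n+1)T+1$.

Hence a deadline is missed exactly when the machine halts.

For RMS, index the tasks of the chain in priority order, put the bridge last, and set every relative deadline to $T$. The bridge starts when its chain finishes, which is before the frame ends. If it is non-preemptive, it runs to completion, so the schedule is the same. ∎

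It follows that no computable bound on the length of a simulation suffices to certify schedulability in this model. Without the battery, the result of [7] supplies such a bound for EDF.

## IX. Examples

### A. Checking the Transition Rules

Chain two probes at $\theta=0$, with $\kappa_1=\kappa_2=0$, on $J=[-1,1]$. Take $\ell=3$ and $B=12$. Then $t_1=6$, $t_2=42$ and $\Lambda=72$. The rules (8) predict the delay $2(-z)^+$ and the final level $12+|z|$. Following the jobs by hand gives these pairs (time, level), which agree with the prediction.

| Event | $z=-1$ | $z=1$ |
|---|---|---|
| Chain starts | $(0,11)$ | $(0,13)$ |
| First probe starts | $(6,11)$ | $(6,13)$ |
| First probe ends | $(31,12)$ | $(30,13)$ |
| Second probe starts | $(42,11)$ | $(42,13)$ |
| Second probe ends | $(67,12)$ | $(66,13)$ |
| Chain ends | $(74,13)$ | $(72,13)$ |

### B. A System with Three Tasks

We have not tried to make $N_0$ small, but irregular behavior already appears with three tasks. Use continuous time and an ideal battery with $E_{\max}\ge6$. Let $\tau_1$ and $\tau_2$ have offset $0$ and period $9$, with $(C_1,I_1)=(2,2)$ and $(C_2,I_2)=(5,0)$. Let $\tau_3$ have a long job of lowest priority and current $3$.

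Suppose that a frame starts at level $E\in[1,3]$. The first two jobs take $7+(2-E)^+$ time units and leave the level $\max\{E,2\}+3$. As long as the job of $\tau_3$ is pending, it drains the battery at rate $2$ for the rest of the frame. The level at the start of the next frame is therefore

$$
E'=\max\{E-1,\ 5-2E\}.
$$

This continuous map of $[1,3]$ has the orbit $1\to3\to2\to1$. It is therefore chaotic in the sense of Li and Yorke [19].

## X. Conclusions

For a fixed number of periodic tasks under tick-driven preemptive fixed priorities, the SPSB system can be predicted in polynomial time as long as the battery does not act on the schedule. Letting the processor wait for the battery makes exact prediction PSPACE-hard for a constant number of tasks. In continuous time with an ideal rechargeable battery, it makes EDF schedulability undecidable. An analysis of that model which always terminates must therefore be inexact or must restrict the task sets.

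Our hard instances need exact parameters and unequal currents. For the RVW battery they also use very short ticks close to cutoff. The proofs do not settle the cases of equal currents, sporadic releases, or decidability under fully preemptive RMS in continuous time.
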